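# Success, Failure, and Repair of Splitting and Newton Methods on the Self-Dual Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

The Splitting Cone Solver (SCS), and Newton methods built on it, solve a cone program by finding a zero of a homogeneous map and then dividing by one coordinate. The standard analysis shows that SCS has a nonzero limit when a solution exists, but not that the division can be carried out. We show that it can fail. On a solvable $2\times2$ semidefinite program in two variables, the divisor is exactly zero from some iteration on, and SCS never stops. The same happens over every nonpolyhedral semialgebraic cone, and over the exponential cone. In the other direction, we prove that SCS stops whenever *either* the primal or the dual satisfies Slater's condition, even if no solution or certificate exists. Finally, we show that fixing one coordinate of the iterate removes the failure. The resulting semismooth Newton method stops on every cone program that has no duality gap or has a certificate of infeasibility. Over the standard cones, it converges quadratically on almost every solvable program.

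## 1 Introduction and related work

A *cone program* and its dual are the problems

$$
\begin{array}{llll}
\text{minimize} & c^Tx & \text{subject to} & Ax+s=b,\ \ s\in\mathcal K,\\
\text{maximize} & -b^Ty & \text{subject to} & A^Ty+c=0,\ \ y\in\mathcal K^*,
\end{array}\tag{1}
$$

where $A\in\mathbf R^{m\times n}$, $\mathcal K$ is a closed convex cone, and $\mathcal K^*$ is its dual cone. Modeling frameworks generate such problems automatically, so a generic solver cannot count on strict feasibility. It should return a solution when there is one, and a certificate of infeasibility when there is one of those.

The homogeneous self-dual embedding (Ye et al., 1994) is the usual device for doing both. It adds two scalars $\tau,\kappa\ge0$. A solution of the embedding with $\tau>0$ solves (1), one with $\kappa>0$ certifies infeasibility, and one with $\tau=\kappa=0$ need not do either. Interior point methods avoid the last kind when possible, because the central path leads to maximally complementary solutions (de Klerk et al., 1997; Luo et al., 2000; Permenter et al., 2017).

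SCS (O'Donoghue et al., 2016; O'Donoghue, 2021) applies the alternating direction method of multipliers (ADMM) to the embedding. It is generally understood to return a solution or certificate whenever one exists. What those papers prove is that the iterates then stay away from the origin, which leaves open a nonzero limit with $\tau=\kappa=0$. The same question arises for methods built on the SCS residual, such as Newton-ADMM (Ali et al., 2017) and SuperSCS (Sopasakis et al., 2019).

ADMM *without* the embedding is better understood. See Banjac et al. (2019), Liu et al. (2019) and Ryu et al. (2019) for infeasible and pathological problems, and Ding et al. (2026) for local rates. Those results involve no division, and do not answer the question.

In this paper, we prove three results.

1. **Success.** SCS stops, for every tolerance, if the primal or the dual satisfies Slater's condition. The optimum need not be attained, and the other problem may be weakly infeasible. The closest results we know are the finite convergence theorems of Spingarn (1985) and Bauschke et al. (2016), for special feasibility problems.
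2. **Failure.** Without that condition, SCS can run forever on a solvable program. Among the cones used in practice, and all semialgebraic cones, it is reliable exactly on the polyhedral ones. Even on strictly feasible programs, its iteration count has no bound in terms of the tolerance, the dimensions, and the norms of the data and solutions.
3. **Repair.** Homogeneity also prevents the nonsingularity assumptions of Ali et al. (2017) from holding on any solvable program. Fixing one coordinate of the iterate cures both defects.

Section 2 reviews SCS. Section 3 presents the repaired method, which we call pinned Newton-ADMM. Section 4 states the main theorems, Section 5 gives examples, and Section 6 discusses limitations.

## 2 Background

### 2.1 Cone programming

Write $p^\star\ge d^\star$ for the optimal values in (1), allowing $\pm\infty$. A triple $(x,y,s)\in\mathbf R^n\times\mathcal K^*\times\mathcal K$ is a *solution* if

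$$Ax+s=b,\qquad A^Ty+c=0,\qquad c^Tx+b^Ty=0,$$

and a *certificate* if

$$Ax+s=0,\qquad A^Ty=0,\qquad c^Tx+b^Ty=-1.$$

A certificate proves that the primal or the dual is infeasible. Norms are Euclidean, and $P_{\mathcal S}$ is the projection onto $\mathcal S$. A cone is *proper* if it is closed, convex, pointed and solid.

We call a cone *tame* if it is definable in an o-minimal expansion of the real field (van den Dries, 1998). Semialgebraic cones are tame. So are products of the standard cones, including the exponential and power cones (Wilkie, 1996).

### 2.2 SCS

**The embedding.** Let $\mathcal C=\mathbf R^n\times\mathcal K^*\times\mathbf R_+$ and

$$Q=\begin{bmatrix}0&A^T&c\\-A&0&b\\-c^T&-b^T&0\end{bmatrix}.$$

The embedding asks for $u=(x,y,\tau)\in\mathcal C$ and $v=(0,s,\kappa)\in\mathcal C^*$ with $Qu=v$.

**The residual map.** Since $Q$ is skew-symmetric, $U=2(I+Q)^{-1}-I$ is orthogonal. For $w\in\mathbf R^{n+m+1}$, put

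$$\tilde u(w)=\tfrac12(w+Uw),\quad \tilde v(w)=\tfrac12(w-Uw),\quad u=P_{\mathcal C}(Uw),\quad v=u-Uw.$$

Then $\tilde v=Q\tilde u$, while $u\in\mathcal C$, $v\in\mathcal C^*$ and $u\perp v$. The residual is $F(w)=\tilde u-u=\tilde v-v$. It satisfies

$$Qu-v=(I-Q)F(w),\qquad w=u+v+2F(w).\tag{2}$$

The zeros of $F$ are exactly the sums $u+v$, for $(u,v)$ solving the embedding. We write $L=\|I-Q\|\ge1$.

Because $\tilde u(h)\perp\tilde v(h)$, any two vectors $g,h$ satisfy

$$\langle\tilde u(h)-g,\ \tilde v(h)-g\rangle=\|g\|^2-\langle g,h\rangle.\tag{3}$$

Take $h=w-w'$ and $g=F(w)-F(w')$. The left side is then $\langle u-u',v-v'\rangle\le0$. So $F$ is *firmly nonexpansive*:

$$\|F(w)-F(w')\|^2\le\langle F(w)-F(w'),w-w'\rangle.$$

**The iteration.** With a relaxation parameter $\lambda\in[1,2)$, SCS is

$$w^{k+1}=w^k-\lambda F(w^k),\qquad w^0=(0,0,1).\tag{4}$$

The associated pairs $(u^k,v^k)$ are those of O'Donoghue et al. (2016), from the usual start $\tau=\kappa=1$. The case $\lambda=1$ is the recurrence used by Ali et al. (2017). By (2), the last coordinate obeys $w_\tau^{k+1}=(1-\frac\lambda2)w_\tau^k+\frac\lambda2(\tau^k+\kappa^k)$. Hence

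$$w_\tau^k\ge(1-\lambda/2)^k.\tag{5}$$

**Stopping tests.** Given $\varepsilon\in(0,1]$, the method *stops* once the current $(u,v)$ passes one of the following tests.

- **T1.** $\tau>0$ and $\|Qu-v\|\le\varepsilon\tau$.
- **T2.** $b^Ty<0$ and $\|A^Ty\|\le\varepsilon|b^Ty|$.
- **T3.** $c^Tx<0$ and $\|Ax+s\|\le\varepsilon|c^Tx|$.

Test T1 bounds the primal residual, dual residual and gap of $(x,y,s)/\tau$. Tests T2 and T3 accept approximate certificates. These are the tests of O'Donoghue et al. (2016), with absolute tolerances.

### 2.3 Semismooth operators

Let $\partial H(z)$ denote Clarke's generalized Jacobian of a Lipschitz map $H$, that is, the convex hull of limits of Jacobians at points tending to $z$. Elements of $\partial P_{\mathcal C}(z)$ are symmetric, with eigenvalues in $[0,1]$. If $H$ is *strongly semismooth* at $z$ (Qi and Sun, 1993), then

$$H(z+h)-H(z)-Jh=O(\|h\|^2)\quad\text{for all }J\in\partial H(z+h).$$

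This holds in particular when $H$ is $C^2$ near $z$.

## 3 Pinned Newton-ADMM and its basic properties

We first explain why Newton's method should not be applied to a homogeneous residual. All proofs appear in the supplement.

**Lemma 3.1.** *If $H$ is Lipschitz and $H(tz)=tH(z)$ for $t\ge0$, then $Jz=H(z)$ for every $J\in\partial H(z)$.*

Thus every generalized Jacobian at a nonzero root is singular. Wherever the Jacobian is invertible, the exact Newton step goes to the origin. The residual of Ali et al. (2017) is homogeneous, so their conditions (A5) and (A6) fail whenever (1) has a solution or certificate.

Busseti et al. (2019) handle homogeneity near a known approximate solution by normalizing the residual. We instead fix $w_\tau=1$ and drop the last equation, which preserves firm nonexpansiveness. For $\omega\in\mathbf R^{n+m}$, let

$$G(\omega)=\text{the first $n+m$ entries of }F(\omega,1).$$

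**Lemma 3.2.**

1. *$G$ is firmly nonexpansive.*
2. *$G(\omega)=0$ if and only if $F(\omega,1)=0$. The zeros of $G$ are the points $(x,y+s)$, where $(x,y,s)$ is a solution or a certificate.*
3. *If $\|F(\omega,1)\|\le\varepsilon/(8L)$, then one of T1–T3 holds.*

For $P\in\partial P_{\mathcal C}(Uw)$, define

$$J=\tfrac12\big(I-(2P-I)U\big),\qquad V=\text{the leading $(n+m)\times(n+m)$ block of }J.\tag{6}$$

We call a zero $\omega^\star$ of $G$ *regular* if every such $J$ at $w^\star=(\omega^\star,1)$ has kernel $\mathbf Rw^\star$. By Lemma 3.1, the kernel cannot be smaller.

**Lemma 3.3.** *At a regular zero, every $V$ in (6) is invertible.*

### 3.1 Final algorithm

We try a truncated Newton step on $G$, and fall back on a pinned ADMM step. Safeguards of this kind are standard; see Themelis and Patrinos (2019).

> **Algorithm 1** (Pinned Newton-ADMM)
>
> **Initialize** $\omega=0$ and $\rho=1$. **Repeat:**
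>
> 1. Compute $F(\omega,1)$, $u$ and $v$. Stop if T1, T2 or T3 holds.
> 2. Choose $V$ as in (6). Run GMRES on $Vd=-G(\omega)$ from $d=0$, for at most $n+m$ steps, until $\|G(\omega)+Vd\|\le\|G(\omega)\|^2$.
> 3. If $\|d\|\le\sqrt\rho$ and $\|F(\omega+d,1)\|\le\rho/2$, set $\omega\leftarrow\omega+d$ and then $\rho\leftarrow\|F(\omega,1)\|$.
> 4. Otherwise, set $\omega\leftarrow\omega-G(\omega)$.

Step 4 is one SCS iteration with $\lambda=1$, followed by resetting $w_\tau$ to $1$. No factorization is needed beyond the one for $I+Q$.

## 4 Convergence guarantees

Write $\mathcal K=\mathcal K_0\times\mathcal K_1$ in conditions (A1) and (A2), with $\mathcal K_0$ polyhedral and $\mathcal K_1$ proper. Either factor may be absent.

- **A1.** There are $\hat x$ and $t\in\mathbf R$ with $tb-A\hat x\in\mathcal K_0\times\operatorname{int}\mathcal K_1$.
- **A2.** There are $\hat y\in\mathcal K_0^*\times\operatorname{int}\mathcal K_1^*$ and $t\in\mathbf R$ with $A^T\hat y+tc=0$.
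- **A3.** The cone $\mathcal K$ is *curved*: at some point, $P_{\mathcal K^*}$ is differentiable and its Jacobian has an eigenvalue in $(0,1)$.

With $t=1$, (A1) and (A2) are the primal and dual Slater conditions, in which polyhedral constraints need not be strict. The results on SCS hold for every fixed $\lambda\in[1,2)$.

**Theorem 4.1 (Success of SCS).** *Assume (A1) or (A2). Then SCS stops, for every $\varepsilon>0$.*

The limit of SCS may well have $\tau=\kappa=0$ in Theorem 4.1. The theorem says that an acceptable answer is found on the way there. The next result shows that solvability cannot replace its hypothesis.

**Theorem 4.2 (Failure of SCS).** *Assume (A3). Then there is a program (1) over $\mathcal K$, with $c=0$ and $A$ injective, that has a solution and on which SCS satisfies*

$$\tau^k=0\quad\text{for all large }k.$$

*For all small enough $\varepsilon$, SCS never stops on this program.*

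**Corollary 4.3 (Dichotomy).** *Let $\mathcal K$ be a tame closed convex cone. SCS stops on every solvable program over $\mathcal K$, for every $\varepsilon>0$, if and only if $\mathcal K$ is polyhedral.*

The failure also affects programs that satisfy both Slater conditions.

**Corollary 4.4 (No iteration bound).** *Let $\mathcal K$ be proper and curved. There are a matrix $A$ and constants $R,\varepsilon>0$ with the following property. For every $N$, there are $b,c$ of norm at most $R$ such that both problems in (1) are strictly feasible, every solution has norm at most $R$, and SCS does not stop within $N$ iterations.*

Pinning removes both defects, for any closed convex cone.

**Theorem 4.5 (Global convergence of Algorithm 1).**

1. *Suppose (1) has a solution or certificate of norm $R$. Then Algorithm 1 stops after at most*
$$64L^2(R+4)^2/\varepsilon^2+\lceil\log_2(8L/\varepsilon)\rceil$$
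*steps. With the stopping tests switched off, its iterates converge to a zero of $G$.*
2. *Suppose $p^\star=d^\star$, finite or infinite. Then Algorithm 1 stops, for every $\varepsilon>0$.*

Part 2 parallels the finding of Ryu et al. (2019) that strong duality is the relevant condition for ADMM without the embedding.

**Theorem 4.6 (Local quadratic convergence).** *Suppose the limit $\omega^\star$ in Theorem 4.5 is regular, and $P_{\mathcal C}$ is strongly semismooth at $Uw^\star$. Then all Newton steps are eventually accepted, and the convergence is quadratic. If $\mathcal K$ is tame, then for every $A$ and almost every $(b,c)$, both hypotheses hold whenever (1) has a solution.*

## 5 Examples

### 5.1 A solvable matrix inequality

For the $2\times2$ positive semidefinite cone, the program of Theorem 4.2 is

$$\text{find }x\in\mathbf R^2\quad\text{subject to}\quad\begin{bmatrix}x_1&1+\delta(x_1-x_2)\\1+\delta(x_1-x_2)&0\end{bmatrix}\succeq0,\tag{7}$$

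for any small enough $\delta>0$. The feasible points are those with $x_1\ge0$ and $x_2=x_1+1/\delta$. There is even a strictly complementary solution, with $x_1=1$ and dual variable $\operatorname{diag}(0,1)$.

Informally, SCS passes through two phases. At first it behaves as on the weakly infeasible problem with $\delta=0$. It drives $\tau$ and $\kappa$ toward zero, leaving $x_1>0$ and $x_2\approx0$. The embedding requires $x_2-x_1=\tau/\delta$, so this point is on the wrong side of the plane $x_1=x_2$. In the second phase, the iterates approach that plane. The curvature of the cone damps their motion, and they never cross it.

### 5.2 An unattained optimum

Consider minimizing $x_1$ subject to $\begin{bmatrix}x_1&1\\1&x_2\end{bmatrix}\succeq0$. This program has neither a solution nor a certificate, so every solution of the embedding has $\tau=\kappa=0$. The standard analysis of SCS does not apply. The primal is strictly feasible, however, so SCS stops at every tolerance by Theorem 4.1.

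## 6 Discussion

One Slater condition is enough for SCS to stop, while the existence of a solution is not. Fixing $w_\tau=1$ restores the expected guarantee, keeps the certificates, and gives a Newton system that is generically nonsingular.

Our results concern the recurrence (4) in exact arithmetic. We have not analyzed the adaptive scaling and Anderson acceleration in current SCS software, and we report no numerical experiments. The threshold on $\delta$ in (7) is not explicit. Theorem 4.5 makes no claim for programs that have a duality gap and no certificate.

---

# Supplement

## S.1 Standard facts and a lemma

We write $X\lesssim Y$ or $X=O(Y)$ for a bound up to a constant that does not depend on the iteration. We abbreviate $F(w^k)$ to $F_k$, and use the following facts.

- **F1** (Bauschke and Combettes, 2017, Ch. 5). If $H$ is firmly nonexpansive and has a zero, and $\lambda\in(0,2)$, then the iteration $w\mapsto w-\lambda H(w)$ converges to a zero. In particular, (4) converges, since $F(0)=0$.
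- **F2** (Facchinei and Pang, 2003, Ch. 4). The projection onto a polyhedral cone $\mathcal S$ is linear on each of finitely many polyhedral cones covering the space. For each $z$, there is a polyhedral cone $\mathcal D$ with $P_{\mathcal S}(z+h)=P_{\mathcal S}(z)+P_{\mathcal D}(h)$ for small $h$.
- **F3** (ibid.). A continuous selection of finitely many affine maps is affine on each of finitely many polyhedra covering the space.
- **F4** (Hoffman, 1952). If $\mathcal S$ is a polyhedral cone and $B$ is linear, then $\operatorname{dist}(w,\mathcal S\cap\ker B)\lesssim\|Bw\|$ for $w\in\mathcal S$.
- **F5** (van den Dries, 1998). If $\mathcal K$ is tame, then $P_{\mathcal K^*}$ is $C^2$ on finitely many connected open sets whose union has a complement of measure zero.

**Lemma S.1.** *Let $H$ be firmly nonexpansive, $\lambda\in[1,2)$, and $w^{k+1}=w^k-\lambda H_k$, where $H_k=H(w^k)$. Then $\|H_k\|$ is nonincreasing. For each $N\ge1$, there is $\theta_N<1$, depending only on $N$ and $\lambda$, such that*

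$$\|w^{k+N}-w^k\|\le\tfrac N2\|H_k\|\quad\Longrightarrow\quad\|H_{k+N}\|\le\theta_N\|H_k\|.$$

*Proof.* The map $T=I-\lambda H$ satisfies

$$\|Tw-Tw'\|^2\le\|w-w'\|^2-\lambda(2-\lambda)\|H(w)-H(w')\|^2.\tag{S.1}$$

For consecutive iterates, this reads $\|H_{j+1}\|^2\le\|H_j\|^2-\frac{2-\lambda}\lambda\|H_{j+1}-H_j\|^2$.

Under the hypothesis, the average of $H_k,\dots,H_{k+N-1}$ has norm at most $\|H_k\|/2$. So one of these vectors is at distance at least $\|H_k\|/2$ from $H_k$. By Cauchy–Schwarz,

$$\sum_{j=k}^{k+N-1}\|H_{j+1}-H_j\|^2\ge\frac{\|H_k\|^2}{4N}.$$

We may therefore take $\theta_N^2=1-\frac{2-\lambda}{4\lambda N}$. ∎

## S.2 Proofs of Lemmas 3.1–3.3

*Lemma 3.1.* At a point of differentiability, differentiate $H(tz)=tH(z)$ at $t=1$. The identity passes to limits and convex combinations. ∎

*Lemma 3.2.* For $w=(\omega,1)$ and $w'=(\omega',1)$,

$$\langle G(\omega)-G(\omega'),\omega-\omega'\rangle=\langle F(w)-F(w'),w-w'\rangle\ge\|F(w)-F(w')\|^2.\tag{S.2}$$

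This proves part 1.

Let $\tilde\tau,\tilde\kappa$ be the last entries of $\tilde u,\tilde v$. Then $\tilde\tau+\tilde\kappa=1$, and the last entry of $F$ is $F_\tau=\min\{\tilde\tau,\tilde\kappa\}\le\frac12$. Identity (3) with $h=w$ and $g=F(w)$ gives $\|F\|^2=\langle F,w\rangle$. Equivalently,

$$\|G\|^2-\langle G,\omega\rangle=F_\tau(1-F_\tau)=\tilde\tau\tilde\kappa.\tag{S.3}$$

So $G=0$ forces $F_\tau=0$. By (2), a zero of $F$ with $w_\tau=1$ has $(\tau,\kappa)=(1,0)$ or $(0,1)$. These are the solutions and the certificates, which proves part 2.

For part 3, (2) gives $\|Qu-v\|\le\varepsilon/8$ and $\tau+\kappa\ge3/4$. If $\tau>0$, then $\kappa=0$ and T1 holds. If $\tau=0$, then $\|A^Ty\|$ and $\|Ax+s\|$ are at most $\varepsilon/8$, while $c^Tx+b^Ty\le-5/8$. So T2 or T3 holds. ∎

*Lemma 3.3.* Since $\|I-2J\|\le1$, we have $\|Jg\|^2\le\langle g,Jg\rangle$ for all $g$. If $Vd=0$, take $g=(d,0)$ to get $Jg=0$. Then $g$ is a multiple of $w^\star$ whose last entry is zero, so $d=0$. ∎

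## S.3 Proof of Theorem 4.1

Suppose SCS never stops for some $\varepsilon>0$. Let $w^\infty$ be its limit, and put $\rho_k=\|F_k\|$. We show that the iterates converge geometrically, and then that no geometric rate is compatible with (5).

**Step 1: consequences of not stopping.** By (2), $Qu^k-v^k=O(\rho_k)$. Since T1 fails, $\tau^k\lesssim\rho_k$. The first two block rows of $Qu-v$ then give

$$\|A^Ty^k\|+\|Ax^k+s^k\|\lesssim\rho_k.$$

Since T2 and T3 fail, $b^Ty^k$ and $c^Tx^k$ are both at least $-O(\rho_k)$. The last row says $\kappa^k+b^Ty^k+c^Tx^k=O(\rho_k)$. Hence

$$\tau^k+\kappa^k+|b^Ty^k|+|c^Tx^k|\lesssim\rho_k.$$

In particular, $w^\infty_\tau=0$.

Under (A1), we get $\langle y^k,tb-A\hat x\rangle\lesssim\rho_k$. The $\mathcal K_0$ block of this inner product is nonnegative, and the $\mathcal K_1$ block is at least a positive constant times $\|y_1^k\|$. So $\|y^k_1\|\lesssim\rho_k$. Under (A2), we get

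$$\langle\hat y,s^k\rangle=\langle\hat y,Ax^k+s^k\rangle+t\,c^Tx^k\lesssim\rho_k,$$

and likewise $\|s_1^k\|\lesssim\rho_k$.

Split $\mathcal C=\mathcal C_0\times\mathcal C_1$, where $\mathcal C_0=\mathbf R^n\times\mathcal K_0^*$ is polyhedral and $\mathcal C_1=\mathcal K_1^*\times\mathbf R_+$ is proper. From now on, subscripts $0$ and $1$ refer to this splitting. Under (A1), we have shown

$$\|u_1^k\|\lesssim\rho_k.\tag{S.4}$$

Under (A2), the same holds for $v_1^k$. The rest of the proof uses only that $U$ is orthogonal. Replacing $(U,\mathcal C)$ by $(-U,\mathcal C^*)$ exchanges $u$ and $v$ and leaves $F$ unchanged. So we may assume (S.4).

**Step 2: geometric convergence.** Let

$$F'(w)=\tilde u(w)-P_{\mathcal C_0\times\{0\}}(Uw)=F(w)+(0,u_1).$$

By F2 and F4, $\operatorname{dist}(w,F'^{-1}(0))\lesssim\|F'(w)\|$ for all $w$. Fix $k$. By (S.4), there is a zero $p$ of $F'$ with $\|w^k-p\|\lesssim\rho_k$.

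Put $u'=\tilde u(p)$ and $v'=\tilde v(p)$. Then $u_1'=0$, the vectors $u_0'\in\mathcal C_0$ and $v_0'\in\mathcal C_0^*$ are orthogonal, and $\|v^k-v'\|\lesssim\rho_k$. For $j\ge k$, identity (3) with $h=w^j-p$ and $g=F_j$ gives

$$\|w^{j+1}-p\|^2=\|w^j-p\|^2-\lambda(2-\lambda)\rho_j^2+2\lambda\langle u^j-u',v^j-v'\rangle.$$

Block $0$ of the last inner product is nonpositive. Block $1$ equals

$$-\langle u_1^j,v_1'\rangle\le\langle u_1^j,v_1^k-v_1'\rangle\lesssim\rho_j\rho_k\le\rho_k^2.$$

Summing over $j$ gives $\|w^{k+N}-w^k\|\lesssim\sqrt N\rho_k$, uniformly in $k$ and $N$. For one large $N$, Lemma S.1 therefore applies at every $k$. So $\rho_k$ and $e^k=w^k-w^\infty$ decay geometrically.

**Step 3: a linear system with input in a pointed cone.** Apply F2 to $\mathcal C_0$ at $(Uw^\infty)_0$. For large $k$, it gives $u_0^k-u_0^\infty=P_{\mathcal D}((Ue^k)_0)$. Consequently,

$$u_0^k-u_0^\infty\in\mathcal D,\qquad v_0^k-v_0^\infty\in\mathcal D^*.\tag{S.5}$$

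Let $S$ be the lineality space of $\mathcal D$. Since $u_1^\infty=0$, we can write

$$u^k-u^\infty=P_SUe^k+a^k,$$

where $a^k$ lies in the closed pointed cone $(\mathcal D\cap S^\perp)\times\mathcal C_1$. The iteration becomes

$$e^{k+1}=Me^k+\lambda a^k,\qquad M=(1-\tfrac\lambda2)I+\tfrac\lambda2(2P_S-I)U.\tag{S.6}$$

The matrix $(2P_S-I)U$ is orthogonal. So $M$ is normal, and its only possible real eigenvalues are $1$ and $1-\lambda\le0$.

We use a classical fact: every $\mu\in\mathbf C\setminus(0,\infty)$ is a root of a nonzero polynomial with nonnegative coefficients. This is clear for $\mu\le0$. For nonreal $\mu$, the powers of $\mu$ lie in no closed half-plane through $0$, so $0$ is in their convex hull.

Multiplying such polynomials, we obtain $\pi(t)=\sum_i\pi_it^i$, with all $\pi_i\ge0$, that vanishes at every eigenvalue of $M$ other than $1$. Fix an index $\ell$ with $\pi_\ell>0$. Define

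$$\bar e^k=\sum_i\pi_ie^{k+i},\qquad t_k=\sum_{j\ge k}\|a^j\|.$$

Let $\Pi$ be the projection onto $\ker(I-M)$, so that $\pi(M)=\pi(1)\Pi$. By (S.6), $\bar e^k=\pi(1)\Pi e^k+O(t_k)$. Since $e^k\to0$, (S.6) also gives $\Pi e^k=-\lambda\sum_{j\ge k}\Pi a^j$. Therefore

$$\|\bar e^k\|\lesssim t_k.\tag{S.7}$$

By (5), the last entry of $\bar e^k$ is at least $\pi_\ell(1-\lambda/2)^{k+\ell}$. So $t_k$ decays at most geometrically. It also decays at least geometrically, by Step 2 and $\|a^k\|\le\|e^k\|$. Thus the radius of convergence $\xi_0$ of $\sum_kt_k\xi^k$ satisfies $1<\xi_0<\infty$.

**Step 4: a weighted sum.** Let $\xi\in[\frac{1+\xi_0}2,\xi_0)$. Constants below are independent of $\xi$ and of the large index $k$. For a sequence $X^j$ with limit $X^\infty$, write

$$\widehat X=\sum_{j\ge0}\xi^j\Big(\sum_i\pi_i\,(X^{k+j+i}-X^\infty)\Big).$$

We have $F_j=(e^j-e^{j+1})/\lambda$. By (S.7), the following sums therefore converge:

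$$\widehat F=\nu\,\widehat e+\frac{\bar e^k}{\lambda\xi},\qquad \widehat u=\tilde u(\widehat e)-\widehat F,\qquad \widehat v=\tilde v(\widehat e)-\widehat F,$$

where $\nu=(1-1/\xi)/\lambda$ stays in a compact subset of $(0,1)$. Identity (3) gives

$$\langle\widehat u,\widehat v\rangle=-\nu(1-\nu)\|\widehat e\|^2+O\big(t_k\|\widehat e\|+t_k^2\big).\tag{S.8}$$

Next we bound this inner product from below. The $a^j$ lie in a closed pointed cone, and $\widehat a$ is the component of $\widehat u$ orthogonal to $S$. Hence

$$\Sigma:=\sum_{j\ge0}\sum_i\xi^j\pi_i\|a^{k+j+i}\|\lesssim\|\widehat a\|\le\|\widehat u\|\lesssim\|\widehat e\|+t_k.\tag{S.9}$$

All weights are nonnegative, so (S.5) gives $\langle\widehat u_0,\widehat v_0\rangle\ge0$. For the same reason, $\widehat v_1$ lies in the closed convex cone $\mathcal T$ generated by $\mathcal C_1^*-v_1^\infty$.

Since $u_1^j\perp v_1^j$, every limit point of $u_1^j/\|u_1^j\|$ lies in $\mathcal C_1\cap(v_1^\infty)^\perp$, which is contained in $\mathcal T^*$. So there are numbers $\eta_k\to0$ with

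$$\langle u_1^j,h\rangle\ge-\eta_k\|u_1^j\|\,\|h\|\qquad\text{for all }j\ge k,\ h\in\mathcal T.$$

It follows that

$$\langle\widehat u,\widehat v\rangle\ge-\eta_k\Sigma\|\widehat v\|\ge-O(\eta_k)(\|\widehat e\|+t_k)^2.$$

Comparing with (S.8), we get $\|\widehat e\|\lesssim t_k$ for all large $k$. Then (S.9) yields

$$\sum_{j\ge0}\xi^j\|a^{k+\ell+j}\|\lesssim t_k.$$

**Step 5: contradiction.** We finish with a summation argument in the style of Datko (1970). Exchanging the order of summation gives

$$\sum_{j\ge0}\xi^jt_{k+\ell+j}\le\frac\xi{\xi-1}\sum_{j\ge0}\xi^j\|a^{k+\ell+j}\|.$$

The sequence $t_k$ is nonincreasing. So there is $\Gamma>1$, independent of $\xi$, with $\sum_{j\ge0}\xi^jt_{k+j}\le\Gamma t_k$ for all large $k$.

Put $Z_k=\sum_{j\ge k}\xi^jt_j$. The last bound says $Z_k\le\Gamma(Z_k-Z_{k+1})$, that is, $Z_{k+1}\le(1-1/\Gamma)Z_k$. Since $\xi^kt_k\le Z_k$, we conclude that $\xi_0\ge\xi/(1-1/\Gamma)$. This is false for $\xi$ close to $\xi_0$. ∎

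## S.4 Proof of Theorem 4.2

### S.4.1 Geometry at a curved point

Let $P$ be the Jacobian of $P_{\mathcal K^*}$ at a point $\bar z$ as in (A3). It is symmetric, with eigenvalues in $[0,1]$. Let $f$ be an eigenvector with eigenvalue in $(0,1)$.

Call $(y,s)$ *complementary* if $y\in\mathcal K^*$, $s\in\mathcal K$ and $y\perp s$. Equivalently, $y=P_{\mathcal K^*}(y-s)$. Write $\bar z=\bar y-\bar s$ with $(\bar y,\bar s)$ complementary, and put $E_0=\ker P$ and $E_1=\ker(I-P)$.

If $s\in\mathcal K$ is orthogonal to $\bar y$, then $P_{\mathcal K^*}(\bar z-ts)=\bar y$ for $t\ge0$, so $Ps=0$. Arguing similarly for $\mathcal K^*$, we get

$$\mathcal K\cap\bar y^\perp\subseteq E_0,\qquad\mathcal K^*\cap\bar s^\perp\subseteq E_1.\tag{S.10}$$

In particular, $\bar s\in E_0$ and $\bar y\in E_1$. Let $E=E_1\cap\bar y^\perp$. Then $\bar s$, $\bar y$, $f$ and $E$ are mutually orthogonal.

**Lemma S.2.** *If $(y,s)$ is complementary and $y-s=-f$, then $\langle s,\bar y\rangle>0$ and $\langle y,\bar s\rangle>0$. In particular, $\bar y\ne0$ and $\bar s\ne0$.*

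*Proof.* Suppose $\langle s,\bar y\rangle=0$. Then $s\in E_0$, so $\|s\|^2=\langle s,f\rangle=0$. Hence $-f=y\in\mathcal K^*\cap\bar s^\perp\subseteq E_1$, a contradiction. The other case is symmetric. ∎

Let $y_\perp$ be the component of $y$ orthogonal to $\bar y$, and $s_\perp$ the component of $s$ orthogonal to $\bar s$. Put $\mathcal L=\operatorname{span}\{\bar s,f\}+E$.

**Lemma S.3.** *Let $\Lambda\subset(0,\infty)^2$ be compact. For all complementary $(y,s)$ close enough to $\{(\beta\bar y,\alpha\bar s):(\alpha,\beta)\in\Lambda\}$,*

$$\|y_\perp\|+\|s_\perp\|\lesssim\|P_Ey\|+\operatorname{dist}(s,\mathcal L)+\min\{|f^Ty|,|f^Ts|\}.$$

*Proof.* Rescaling $y$ and $s$ separately preserves complementarity. So we may assume $y=\bar y+y_\perp$ and $s=\bar s+s_\perp$, at the cost of constants depending on $\Lambda$. With $g=y_\perp-s_\perp$, differentiability gives

$$y_\perp=Pg+o(\|g\|),\qquad s_\perp=-(I-P)g+o(\|g\|).$$

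We bound each component of $g$, up to $o(\|g\|)$.

- The components along $\bar y$ and $\bar s$ vanish, because $y_\perp\perp\bar y$ and $s_\perp\perp\bar s$.
- The component in $E$ equals $P_Ey$.
- Each of $f^Ty$ and $f^Ts$ is a fixed nonzero multiple of $f^Tg$.
- The remaining subspace is $P$-invariant and orthogonal to $\mathcal L$, and $I-P$ is invertible on it. So that component is $O(\operatorname{dist}(s,\mathcal L))$.

Absorbing the $o(\|g\|)$ terms proves the bound for $\|g\|$, and hence for $y_\perp$ and $s_\perp$. ∎

### S.4.2 The program

Take variables $x_1,x_2\in\mathbf R$ and $x_3\in E$, using orthonormal coordinates on $E$. Define

$$c=0,\qquad b=f,\qquad -Ax=x_1\bar s+\delta(x_1-x_2)f+x_3.\tag{S.11}$$

For $\delta>0$, the matrix $A$ is injective, and $x^\star=(0,1/\delta,0)$ with $y=s=0$ is a solution.

For the $2\times2$ semidefinite cone, take $\bar z=\operatorname{diag}(-1,1)$. Then $P$ has eigenvalues $0$, $1$ and $\frac12$, with eigenvectors $\bar s=\operatorname{diag}(1,0)$, $\bar y=\operatorname{diag}(0,1)$ and $f=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. So $E=\{0\}$, and (S.11) is (7).

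We write $Q^\delta$ and $F^\delta$ when the value of $\delta$ matters. We regard $\bar s,\bar y,f$ as vectors in the middle block of $\mathbf R^{n+m+1}$. Let $g_1,g_2$ be the coordinate vectors of $x_1,x_2$. Then

$$Q^\delta g_1=\bar s+\delta f,\qquad Q^\delta g_2=-\delta f,\qquad Q^\delta\bar y=0.$$

The vectors $d_1=g_1+\bar s$, $d_2=g_2$ and $d_3=\bar y$ are orthogonal. Decompose any $w$ as

$$w=p+r,\qquad p=\alpha d_1+\gamma d_2+\beta d_3,\qquad r\perp d_1,d_2,d_3,$$

and put $\sigma=\alpha-\gamma$. If $\alpha,\beta\ge0$, then $p$ is a zero of $F^0$, with

$$u_p=\alpha g_1+\gamma g_2+\beta\bar y,\qquad v_p=\alpha\bar s.$$

By (2), $\langle F,(I+Q)g\rangle=-\langle u,Qg\rangle-\langle v,g\rangle$ for every $g$. Take $g=g_1$, $g_2$ and $\bar y$ in turn. One step $w\mapsto w^+$ of SCS then satisfies

$$
\begin{aligned}
\|d_1\|^2(\alpha^+-\alpha)&=\lambda\langle y,\bar s\rangle+\delta q,\\
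\gamma^+-\gamma&=-\delta q,\\
\|d_3\|^2(\beta^+-\beta)&=\lambda\langle s,\bar y\rangle,
\end{aligned}
\qquad q=\lambda\big(\langle y,f\rangle+\langle F,f\rangle\big).\tag{S.12}
$$

Thus $\beta$ and $\|d_1\|^2\alpha+\gamma$ never decrease. Also $\|w^k\|\le1$ for all $k$, by (S.1) with $w'=0$.

### S.4.3 The first phase

Let $\delta=0$. We claim that every zero of $F^0$ has $r=0$. At a zero, $s=x_1\bar s+\tau f+x_3$ is orthogonal to $\bar y$, so (S.10) forces $\tau=0$ and $x_3=0$. Also, $A^Ty=0$ says that $y$ is orthogonal to $\bar s$ and $E$. So (S.10) forces $y\in\mathbf R\bar y$, and then $\kappa=-f^Ty=0$. This proves the claim.

A direct computation gives $\tilde u(w^0)=(w^0-f)/(1+\|f\|^2)$. So $y^0-s^0$ is a positive multiple of $-f$. By Lemma S.2 and (S.12), $\alpha$ and $\beta$ are positive after one step. They never decrease afterwards, and $\gamma$ stays zero. Hence the iterates for $\delta=0$ converge to

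$$\alpha_\circ d_1+\beta_\circ d_3,\qquad\text{with }\alpha_\circ,\beta_\circ>0.$$

### S.4.4 An invariant region

For $\eta\in(0,1]$, let $\mathcal R$ be the set of $w$ with $\|w\|\le1$ and

$$\beta\ge\beta_\circ/2,\qquad\|d_1\|^2\alpha+\gamma\ge\|d_1\|^2\alpha_\circ/2,\qquad\sigma>0,\qquad\|r\|\le\eta\sigma.$$

The limit in S.4.3 satisfies these four inequalities strictly. So some iterate for $\delta=0$ does too. By continuity, that iterate lies in $\mathcal R$ for all small $\delta>0$.

On $\mathcal R$, we have $\sigma\lesssim1$, and $(\alpha,\beta)$ lies in a compact set $\Lambda\subset(0,\infty)^2$ independent of $\eta$. From here on, implied constants are independent of $\delta$ and $\eta$.

Let $w\in\mathcal R$. We have $(I+Q^0)^{-1}w=u_p+O(\|r\|)$ and $(Q^\delta-Q^0)u_p=\delta\sigma f$. By the resolvent identity, changing the parameter from $0$ to $\delta$ changes $\tilde u(w)$ by $O(\delta\sigma)$. The same then holds for $u$, $v$ and $F$. Therefore

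$$\|F^\delta(w)-F^0(w)\|\lesssim\delta\sigma,\qquad\|F^\delta(w)\|+\|u-u_p\|+\|v-v_p\|\lesssim\|r\|+\delta\sigma.\tag{S.13}$$

Fix $\eta$ so small that Lemma S.3 applies throughout $\mathcal R$, for all small $\delta\ge0$.

We next prove the error bound

$$\|r\|\lesssim\|F^0(w)\|\qquad\text{on }\mathcal R.\tag{S.14}$$

Let $\rho=\|F^0(w)\|$, and compute $u,v$ with $\delta=0$. The rows of $Q^0u-v=O(\rho)$ give

$$P_Ey=O(\rho),\qquad s=x_1\bar s+\tau f+x_3+O(\rho),\qquad f^Ty=-\kappa+O(\rho).$$

Since $\tau\kappa=0$, one of $f^Ts$ and $f^Ty$ is $O(\rho)$. Lemma S.3 gives $y_\perp,s_\perp=O(\rho)$, and hence $\tau,\kappa,x_3=O(\rho)$. So $w=u+v+2F^0(w)$ is within $O(\rho)$ of the span of $d_1,d_2,d_3$. This is (S.14).

Apply (S.1) to $F^0$ with $w'=p$, and use (S.14) and (S.13). We obtain constants $\theta<1$ and $C$ with

$$\|r^+\|\le\theta\|r\|+C\delta\sigma.\tag{S.15}$$

Since $\bar y\perp f$, (S.13) also gives $|q|\lesssim\|r\|+\delta\sigma$. So (S.12) yields

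$$\sigma^+\ge(1-C\delta)\sigma.\tag{S.16}$$

For small $\delta$, we have $\theta\eta+C\delta\le\eta(1-C\delta)$. Thus $\mathcal R$ is invariant. Moreover, dividing (S.15) by (S.16) shows that

$$\|r^k\|\lesssim\delta\sigma^k\quad\text{for all large }k.\tag{S.17}$$

### S.4.5 The divisor vanishes

Consider only $k$ large enough for (S.17), and put $\varphi_k=\|F_k\|/(\delta\sigma^k)$. We bound $\varphi_k$ from below when $\tau^k>0$, and then from above.

Suppose $\tau^k>0$, so that $\kappa^k=0$. The rows of $Qu-v$ show that $f^Ty$, $P_Ey$ and $\operatorname{dist}(s,\mathcal L)$ are all $O(\|F_k\|)$. By Lemma S.3, $f^Ts=O(\|F_k\|)$. On the other hand,

$$f^Ts=\|f\|^2\big(\tau+\delta(x_1-x_2)\big)+O(\|F_k\|).$$

By (S.13), $x_1-x_2=\sigma+O(\delta\sigma)\ge\sigma/2$. So there is $c_1>0$, independent of $\delta$, such that

$$\tau^k>0\quad\Longrightarrow\quad\varphi_k\ge c_1.\tag{S.18}$$

For the upper bound, complementarity and (S.13) give

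$$\alpha\langle y,\bar s\rangle+\beta\langle s,\bar y\rangle=-\langle y-\beta\bar y,\ s-\alpha\bar s\rangle\lesssim\delta^2\sigma^2.$$

Both terms on the left are nonnegative. By (S.12), each of $\alpha,\beta,\gamma$ changes by $O(\delta^2\sigma)$ per step. Together with (S.17), this gives, whenever $N\delta\le1$,

$$\|w^{k+N}-w^k\|\le C_2\delta\sigma^k,\qquad\sigma^{k+j}/\sigma^k=1+O(\delta)\quad(0\le j\le N).$$

The constants here are independent of $N$ and $\delta$.

Fix $N>8C_2/c_1$. Then take $\delta$ so small that $N\delta\le1$ and the ratios above are at least $\max\{\frac12,\sqrt{\theta_N}\}$. Lemma S.1 now has two consequences:

- If $\varphi_k\ge2C_2/N$, then $\varphi_{k+N}\le\sqrt{\theta_N}\,\varphi_k$.
- In all cases, $\varphi_{k+j}\le2\varphi_k$ for $0\le j\le N$.

Hence $\varphi_k\le8C_2/N<c_1$ for all large $k$. By (S.18), $\tau^k=0$ for all large $k$.

### S.4.6 SCS never stops

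No $F_k$ is zero. Otherwise the iterates would be constant from then on, with $\tau+\kappa=w_\tau>0$ by (5). Since $\tau^k$ is eventually zero, this would give a certificate for a solvable program.

So $Qu^k\ne v^k$ at each of the finitely many $k$ with $\tau^k>0$. For small $\varepsilon$, T1 therefore fails at every $k$. Since $b=Ax^\star$, we have $|b^Ty|\le\|A^Ty\|/\delta$, and T2 fails when $\varepsilon<\delta$. Finally, T3 fails because $c=0$. ∎

## S.5 Proofs of Corollaries 4.3 and 4.4

*Corollary 4.3.* If $\mathcal K$ is polyhedral, (A1) holds with $\hat x=0$ and $t=0$, and Theorem 4.1 applies. By Theorem 4.2, it remains to show that a tame cone that is not curved is polyhedral.

On each open set from F5, the Jacobian $P$ of $P_{\mathcal K^*}$ then satisfies $P^2=P$. Its derivative $P'$ in any direction satisfies $P'P+PP'=P'$. So $h^TP'g=0$ whenever $g,h$ both lie in $\ker P$, or both lie in $\ker(I-P)$.

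Now $P_{\mathcal K^*}$ is the gradient of $\frac12\|P_{\mathcal K^*}(\cdot)\|^2$, so its second derivative is a symmetric trilinear form. Among any three eigenvectors of $P$, two lie in the same eigenspace. The form therefore vanishes, and $P_{\mathcal K^*}$ is affine on each of the open sets.

By continuity and F3, its range $\mathcal K^*$ is a finite union of polyhedra. Being closed and convex, $\mathcal K^*$ is polyhedral, and so is $\mathcal K$. ∎

*Corollary 4.4.* Fix the program (S.11), together with $s^\circ\in\operatorname{int}\mathcal K$ and $y^\circ\in\operatorname{int}\mathcal K^*$. For $t\in(0,1]$, replace the data by

$$b=f+ts^\circ,\qquad c=-tA^Ty^\circ.$$

Then $(x^\star,ts^\circ)$ and $ty^\circ$ are strictly feasible, so a solution exists.

For any solution, $s-ts^\circ$ lies in the range of $A$, and $y-ty^\circ$ lies in $\ker A^T$. Their orthogonality gives

$$\langle s,y^\circ\rangle+\langle y,s^\circ\rangle=t\langle s^\circ,y^\circ\rangle.$$

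Since $A$ is injective, the data and all solutions have norm at most some $R$ independent of $t$.

Pairing an iterate with a solution gives $-b^Ty\le R\|A^Ty\|$ and $-c^Tx\le R\|Ax+s\|$. So T2 and T3 fail when $\varepsilon<1/R$. At $t=0$, Section S.4.6 gives such an $\varepsilon$ with $\|Qu^k-v^k\|>\varepsilon\tau^k$ for all $k$. By continuity, these inequalities persist for $k\le N$ when $t$ is small. ∎

## S.6 Proof of Theorem 4.5

**Part 1.** Let $\omega^\star$ be any zero of $G$. By (S.2), an ADMM step satisfies

$$\|\omega^{k+1}-\omega^\star\|^2\le\|\omega^k-\omega^\star\|^2-\|F_k\|^2.$$

Let $B_k$ be the total length of the Newton steps accepted from iteration $k$ on. Each acceptance at least halves $\rho$, so $B_0\le\sum_{j\ge0}2^{-j/2}<4$.

The quantity $D_k=\|\omega^k-\omega^\star\|+B_k$ never increases, and $D_{k+1}^2\le D_k^2-\|F_k\|^2$ at ADMM steps. By Lemma 3.2, we may take $\|\omega^\star\|=R$. Then

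$$\sum_{\text{ADMM steps}}\|F_k\|^2\le(R+4)^2.$$

The method stops once $\|F_k\|\le\varepsilon/(8L)$. So it takes at most $64L^2(R+4)^2/\varepsilon^2$ ADMM steps and $\lceil\log_2(8L/\varepsilon)\rceil$ Newton steps.

Without the stopping tests, one kind of step occurs infinitely often, and in either case $\liminf\|F_k\|=0$. The iterates are bounded, so some cluster point is a zero of $G$. Taking that point as $\omega^\star$ gives $D_k\to0$.

**Part 2.** Suppose the method never stops. We show that $d^\star<p^\star$. By Lemma 3.2, only finitely many Newton steps are accepted, so we may assume that all steps are ADMM steps. Write $G_k=G(\omega^k)$. By (S.3),

$$\|\omega^{k+1}\|^2-\|\omega^k\|^2=2\tilde\tau^k\tilde\kappa^k-\|G_k\|^2\le\tfrac12.\tag{S.19}$$

The step map is nonexpansive, so $\|\omega^{k+N}-\omega^k\|\le\|\omega^N-\omega^0\|\lesssim\sqrt N$. If $\inf_k\|G_k\|$ were positive, Lemma S.1 would apply at every $k$ for one large $N$, a contradiction. Hence $G_k\to0$.

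Since $\|\omega^k\|^2\ge0$, (S.19) also gives $\limsup\tilde\tau^k\tilde\kappa^k\ge0$. Recall that $\tilde\tau^k+\tilde\kappa^k=1$. Along a subsequence, therefore, $(\tilde\tau^k,\tilde\kappa^k)\to(\bar\tau,\bar\kappa)$ with both entries nonnegative. Both are positive, since otherwise $F_k\to0$ along the subsequence and the method stops.

From $\tilde v=Q\tilde u$ and $G_k\to0$, we get, along the subsequence,

$$A^Ty^k\to-\bar\tau c,\qquad Ax^k+s^k\to\bar\tau b,\qquad c^Tx^k+b^Ty^k\to-\bar\kappa.$$

Since T2 and T3 fail, $b^Ty^k$ and $c^Tx^k$ are bounded below, and hence bounded. Pass to a further subsequence with $c^Tx^k\to\bar\tau a$ for some $a\in\mathbf R$. Then $-b^Ty^k\to\bar\tau a+\bar\kappa$.

For any dual feasible $\hat y$ and any primal feasible $\hat x$, we have

$$c^Tx^k\ge-\hat y^T(Ax^k+s^k),\qquad -b^Ty^k\le-\hat x^TA^Ty^k.$$

Taking limits gives $d^\star\le a<a+\bar\kappa/\bar\tau\le p^\star$. ∎

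## S.7 Proof of Theorem 4.6

**Quadratic convergence.** The local estimate follows Qi and Sun (1993). By Lemma 3.3 and upper semicontinuity of $\partial P_{\mathcal C}$, the matrices $V$ have uniformly bounded inverses near $\omega^\star$. So GMRES meets its tolerance there. Strong semismoothness gives

$$G(\omega)=V(\omega-\omega^\star)+O(\|\omega-\omega^\star\|^2).$$

Hence $\|\omega-\omega^\star\|$, $\|G(\omega)\|$ and $\|F(\omega,1)\|$ are comparable. It also follows that

$$\|d\|\lesssim\|F(\omega,1)\|,\qquad\|F(\omega+d,1)\|\le\|\omega+d-\omega^\star\|\lesssim\|F(\omega,1)\|^2.\tag{S.20}$$

Assume that no iterate is an exact zero, as otherwise there is nothing to prove. If only finitely many Newton steps were accepted, $\rho$ would settle at a positive value, and (S.20) would force another acceptance. So acceptances occur arbitrarily close to $\omega^\star$.

Immediately after one, $\rho=\|F(\omega,1)\|$ is small, and (S.20) shows that the next step is accepted too. By induction, all later steps are accepted, and (S.20) gives quadratic convergence.

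**Genericity.** Write $Q=\begin{bmatrix}M&h\\-h^T&0\end{bmatrix}$, where $h=(c,b)$ and $M$ depends only on $A$. Let $\Pi$ be the projection onto $\mathbf R^n\times\mathcal K^*$, and define the Lipschitz map

$$\Phi(\zeta)=(I-M)\Pi(\zeta)-\zeta.$$

By F5, $\Pi$ is $C^2$ outside a closed null set, whose image under $\Phi$ is also null. By Sard's theorem, for almost every $h$, every preimage of $h$ has a neighborhood where $\Pi$ is $C^2$, and $\Phi'$ is invertible at that preimage.

Fix such an $h$, and suppose (1) has a solution. Then there is no certificate, so $w^\star$ has $(\tau,\kappa)=(1,0)$. Thus $Uw^\star=(\zeta,1)$ for some $\zeta$, and the first $n+m$ rows of $Qu=v$ say that $\Phi(\zeta)=h$. So $P_{\mathcal C}$ is $C^2$ near $Uw^\star$, and hence strongly semismooth there.

Finally, suppose $Jg=0$. Since $Jw^\star=0$, we may subtract a multiple of $w^\star$ from $g$ and assume $Ug=(\zeta',0)$. Differentiating $Qu-v=(I-Q)F$ in the direction $g$ gives $\Phi'(\zeta)\zeta'=0$, so $g=0$. Thus $\omega^\star$ is regular. ∎
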